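# The Limits of Commuting Simulation and Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kraiczy et al. (2026) show that simulation-augmented generation can select $k$ of $n$ simulations before querying them, at an additive cost in proportional representation. With perfect embeddings, the slate is the very one that would have been selected after querying all $n$. We determine how far these commutation results can be improved. First, no router can lower the coefficients in their error terms. Our main result concerns agreement between the two slates. Consider any randomized router that satisfies the proportionality axiom mPJR+ up to an additive angle $\sigma>0$. Suppose that $k$ is large, $n\ge k^3$, the dimension is at least $n$, and $\sigma$ is at most a small constant times $1/(\log k\sqrt{\log n})$. Then on some instance an embedding error of $O(\sigma/(\sqrt k\log n))$ replaces 99% of the slate by nearly orthogonal responses with probability 99%, even if both runs share their randomness. This threshold is tight: we give a computationally inefficient router whose two slates, under error $\eta$, are identical except with probability $O(\eta\sqrt k\log n/\sigma)$.

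## 1 Introduction

Kraiczy et al. (2026) give a social choice account of **routing** in simulation-augmented generation (SAGE). A model has simulations of $n$ people but can afford to query only $k$ of them. Asked whether a city should introduce congestion pricing, for example, it predicts an embedding of each simulation's answer, selects a proportional slate from the predictions, and generates only the selected answers. This replaces an expensive procedure that generates every answer first and selects afterwards.

The replacement rests on the idea that routing and simulating *commute*. Without embedding error, the two orders select the same simulations. With error, Kraiczy et al. prove that the cheap order still returns an approximately proportional slate. Their experiments use the expensive order as an oracle, and in their main qualitative example the two slates are similar.

These results could be improved in two ways. The error terms might be smaller. More ambitiously, a well-designed router might make the two orders return nearly the same slate, so that a cheap run could be checked against an exhaustive one. We give tight worst-case limits on both improvements.

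### 1.1 Overview of Approach

**Forcing one disagreement.** We build a population that asks the router to make $\Omega(k)$ choices, each among polynomially many responses of graded quality. Running the router on predicted and on true embeddings gives strategies for two players who try to make the same choices from slightly different information. Parallel repetition shows that they disagree somewhere once the error reaches order $\sigma/(\sqrt k\log n)$, where $\sigma$ is the slack allowed in the axiom.

**Spreading it across the slate.** One disagreement affects only one seat. We therefore arrange the remaining groups so that proportionality forces the slate to evaluate a circuit on those choices. The circuit encodes an error-correcting code, so one changed choice changes almost every seat.

### 1.2 Our Contributions

1. **Optimal error terms.** For fidelity gap $\alpha$, prediction error $\eta$ and group radius $\beta$, Kraiczy et al. prove the bounds $\alpha+\beta+\min\{\alpha,\beta\}$ and $\beta+2\alpha+4\eta$. We give six-dimensional instances on which no router beats them (Theorem 1).

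2. **A lower bound for commutation.** Let $k$ be large, $n\ge k^3$, the dimension at least $n$, and $\sigma\log k\sqrt{\log n}$ sufficiently small. For every router with slack $\sigma$, some error of size $O(\sigma/(\sqrt k\log n))$ changes almost the whole slate (Theorem 2). The new responses are nearly orthogonal to the old ones, so the effect is not an exchange of near-duplicates.

3. **A matching router.** For all parameters there is a router, not computationally efficient, whose two slates differ with probability $O(\eta\sqrt k\log n/\sigma)$ (Theorem 3). In the range of the lower bound, this determines the optimal disagreement up to constants for every $\eta$ (Corollary 1).

### 1.3 Related Work

**Social choice.** The axiom comes from proportional clustering (Aziz et al., 2023; Kellerhals and Peters, 2023; He et al., 2026) and adapts PJR+ (Brill and Peters, 2023). Bredereck et al. (2017) show that one small change to a ballot can replace the whole committee under particular rules. Dong et al. (2025) show that the set of committees satisfying justified representation can be disconnected.

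The closest stability result is due to Kehne et al. (2025). They randomize the greedy justified candidate rule of Brill and Peters, obtain stability under changes to individual approvals, and prove a continuity lower bound for proportional rules. Our router also smooths that greedy rule. In our model, however, all voters move at once, and the lower bound forces nearly all seats to change.

**Stability of algorithms.** Epasto et al. (2020) prove that selecting one approximate maximum with $\ell_\infty$-to-$\ell_1$ stability costs a factor logarithmic in the number of options. Lemma 1 is a two-player form of this phenomenon. The link between square-root rates, rounding and parallel repetition is due to Feige et al. (2007), Raz (2008) and Kindler et al. (2008). Fleming and Yoshida (2024) use PCP constructions to prove sensitivity lower bounds for constraint satisfaction. Simulating circuits by greedy choices goes back to Cook (1985). Here the simulation must be enforced by the axiom alone, whatever rule selects the slate.

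## 2 Routing under Embedding Error

Fix a prompt. A *profile* $Z=(z_1,\dots,z_n)$ assigns a unit vector in $\mathbb R^d$ to each simulation, and rewards are inner products. A *slate* is a set $R\subseteq[n]$ of size $k$. A group $S\subseteq[n]$ is *$\ell$-large* if $|S|\ge\ell n/k$. Logarithms are to base 2, and
$$\operatorname{dist}(Z,Z'):=\max_i\angle(z_i,z_i').$$

SAGE involves three profiles: the preferences $(v_i)$, the responses $(c_i)$ and the predicted responses $(\theta_i)$. The *fidelity gap* $\alpha$ is the distance between the first two. The *prediction error* $\eta$ is the distance between the last two.

**Definition 1** (Kraiczy et al., 2026). A slate $R$ satisfies *$\gamma_\beta$-approximate reward PJR+* if the following holds for all $\ell\in[k]$, $\beta\in[0,\pi]$ and $j\notin R$. Whenever $S$ is $\ell$-large and $\angle(v_i,c_j)\le\beta$ for all $i\in S$, at least $\ell$ indices $r\in R$ have $\min_{i\in S}\angle(v_i,c_r)\le\gamma_\beta$.

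We call $R$ *$\sigma$-proportional for $Z$* if this holds with $v_i=c_i=z_i$ and $\gamma_\beta=\beta+\sigma$. The case $\sigma=0$ is mPJR+.

**Definition 2.** A *router* $F$ maps a profile $Z$ and a random seed to a slate $F(Z)$. It is *$\sigma$-proportional* if, for every $Z$, the slate $F(Z)$ is almost surely $\sigma$-proportional for $Z$.

The SimulationRouter of Kraiczy et al., which runs the spatial expanding approval rule (SEAR), is a deterministic $0$-proportional router.

Let $Z'$ be the response profile, and let $Z$ be the preferences or predictions available before generation. Routing first gives $R=F(Z)$, and simulating first gives $R'=F(Z')$. Both runs always use the same seed. We compare the responses they return by the *commutation gap*
$$\operatorname{gap}(Z,Z'):=\min_{\text{bijections }\mu:R\to R'}\ \frac1k\sum_{r\in R}\angle(z'_r,z'_{\mu(r)}).$$
It is the most forgiving of three natural measures of disagreement:
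$$\frac{\operatorname{gap}(Z,Z')}{\pi}\ \le\ \frac{|R\setminus R'|}{k}\ \le\ \mathbf 1[R\ne R'].\tag{1}$$

## 3 The Error Terms Are Optimal

Kraiczy et al. obtain $\gamma_\beta=\alpha+\beta+\min\{\alpha,\beta\}$ by routing on preferences (their Theorem 5), and $\gamma_\beta=\beta+2\alpha+4\eta$ by routing on predictions (their Theorem 6). Replacing SEAR by another rule does not help.

**Theorem 1 (Optimal Error Terms).** *Let $m\ge7$ be odd, $k=(3m+1)/2$, $n=3m(3m+1)$ and $d=6$.*

*(a) Let $\beta=\pi/m$ and $0\le\alpha\le\pi/2$. There are preferences such that every slate, for some responses with fidelity gap at most $\alpha$, violates Definition 1 at $\beta$ whenever $\gamma_\beta<\alpha+\beta+\min\{\alpha,\beta\}$.*

*(b) Let $\alpha,\beta,\eta\ge0$ satisfy $\alpha+\beta+\eta=\pi/m$. There are predictions such that every slate, for some preferences and responses with fidelity gap at most $\alpha$ and prediction error at most $\eta$, violates Definition 1 at $\beta$ whenever $\gamma_\beta<\beta+2\alpha+4\eta$.*

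Part (b) covers every ratio $\alpha:\beta:\eta$. With $\eta=0$, it shows that the bound $\beta+2\alpha$ in their Proposition 2 is optimal too. The proof places the familiar odd-cycle obstruction for covering problems on great circles. All proofs are in Appendix A.

## 4 When Simulating and Routing Fail to Commute

**Theorem 2 (Non-Commutation).** *For every $\delta\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that*
$$k\ge C,\qquad n\ge k^3,\qquad d\ge n,\qquad 0<\sigma\le\frac1{C\log k\sqrt{\log n}}.$$
*For every $\sigma$-proportional router $F$, there are profiles $Z,Z'$ with*
$$\operatorname{dist}(Z,Z')\le\frac{C\sigma}{\sqrt k\,\log n}$$
*such that, with probability at least $1-\delta$, at least $(1-\delta)k$ indices $r\in F(Z)$ satisfy $|\langle z'_r,z'_{r'}\rangle|\le\delta$ for all $r'\in F(Z')$.*

A router satisfying exact mPJR+ is $\sigma$-proportional for every $\sigma>0$. For such a router, arbitrarily small errors therefore have this effect. The rest of this section describes the hard instances.

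### 4.1 An Agreement Game

Let $\Sigma=\{0,1\}^{6J}$ for an integer $J\ge1$. A *question* is a vector $x\in[0,1]^\Sigma$ whose minimum entry is $0$. An answer $a\in\Sigma$ is *legal* for $x$ if $x_a<1$. Alice and Bob each receive a question and cannot communicate. They win if they give the same answer and it is legal for both questions.

**Lemma 1.** *For every odd $H\ge1$ there is a finitely supported distribution on question pairs $(x,x')$, all with $\|x-x'\|_\infty\le1/(JH)$, with the following property. Given $t$ independent pairs, the players win all $t$ games with probability at most $\exp(-t/(64H^2))$, even if each answer depends on all of that player's questions.*

### 4.2 Networks That Spread Disagreement

A *network* is a directed acyclic multigraph of *gates* and *wires*. Some gates without incoming wires are designated as *inputs*. Every other gate computes a Boolean function of its incoming wires. Each gate sends its value along all its outgoing wires. We run networks on symbols from $\Sigma$, one coordinate at a time.

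The *state* of an input gate is its symbol. The state of any other gate is its tuple of incoming symbols. A state thus specifies a symbol on every wire incident to the gate. The *degree* of a gate is its number of incident wires, and its *depth* is the length of a longest path ending at it.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is an integer $f\ge1$ such that, for all sufficiently large $K$, some network has exactly $K$ gates, at least $K/f$ inputs, degrees at most $f$, depths at most $f\log K$, and the following property. Any two distinct assignments to the inputs produce different states at no fewer than $(1-\varepsilon)K$ gates.*

### 4.3 From Networks to Populations

Set $\varepsilon=\delta/3$, take $f$ from Lemma 2, and define
$$B=\left\lceil\frac{16(f+1)}{\varepsilon}\right\rceil,\qquad J=\left\lfloor\frac{\log n}{24f}\right\rfloor,\qquad L=48J,\qquad\Lambda=(f+1)L.$$
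Take $B$ disjoint networks from Lemma 2, called *blocks*, whose sizes differ by at most one and sum to $k-1$. Let $D\le f\log k$ be the largest depth. Each gate has at most $|\Sigma|^f\le n^{1/4}$ states, and $\Lambda\le4\log n$.

Fix a code $E:\Sigma\to\{0,1\}^L$ of minimum distance at least $L/4$. A greedy choice gives one, since a Hamming ball of radius $L/4$ contains at most a fraction $e^{-L/8}\le1/|\Sigma|$ of all strings.

**Cells and footprints.** Give each wire $2L$ *cells*, indexed by $[L]\times\{0,1\}$. Give each gate $g$ a *core* of $\Lambda-L\deg(g)\ge L$ further cells. There are $(k-1)\Lambda$ cells in total. The *footprint* $P(g,s)$ of a state $s$ of $g$ consists of:

- the core of $g$;
- the cells $(i,E(a)_i)$, $i\in[L]$, of each outgoing wire on which $s$ specifies $a$;
- the cells $(i,1-E(a)_i)$, $i\in[L]$, of each incoming wire on which $s$ specifies $a$.

Every such footprint has exactly $\Lambda$ cells, and two properties follow directly.

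**(F1)** Footprints of two states of the same gate share at least $L$ cells.

**(F2)** Footprints of states of different gates are disjoint if the states agree on all wires joining the gates. Otherwise they share at least $L/4$ cells.

A gate *owns* its core and all cells of its outgoing wires, at most $2\Lambda$ cells in all. Split these into four *bundles* of at most $\Lambda/2$ cells each.

**Embeddings.** Take the following orthonormal vectors: $e_0$, a vector $u_q$ for each cell $q$, a vector $w_b$ for each bundle $b$, and a vector $e_{g,s}$ for each state of each gate. Let $b(q)$ be the bundle containing $q$, and let $\bar w_g$ be the sum of the four bundle vectors of $g$. Put
$$\kappa=\sqrt{(1-4\sigma^2)/2},\qquad\rho_g=2\sigma\bigl(D+2-\operatorname{depth}(g)\bigr).$$

Let $\mathbf x=(x^g)$ assign a question to every input gate, and set $x^g_s=0$ for all other gates. The profile $Z(\mathbf x)$ has three kinds of simulations.

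1. **Cell simulations.** Each cell $q$ has $\lceil n/(k\Lambda)\rceil$ simulations at $2\sigma e_0+\kappa(u_q+w_{b(q)})$.

2. **State simulations.** Each pair $(g,s)$ has one simulation at $y_{g,s}+\sqrt{1-\|y_{g,s}\|^2}\,e_{g,s}$, where
$$y_{g,s}=\frac1\kappa\Bigl(\rho_g\sum_{q\in P(g,s)}u_q-2\sigma x^g_s\,\bar w_g\Bigr).$$

3. **Hubs.** All remaining simulations are at $e_0$.

This is well defined when $C$ is large. We then have $\sigma\le1/15$, $\kappa\ge2/3$ and
$$\|y_{g,s}\|^2\le\tfrac94(\rho_g^2\Lambda+16\sigma^2)\le\delta^2,\tag{2}$$
because the middle expression is $O(f^2\sigma^2\log^2k\log n)$. The first two kinds contain at most $n-n/k+k\Lambda+kn^{1/4}$ simulations. Since $n/k\ge kn^{1/3}$, there are more than $k$ hubs. The construction uses at most $1+k(\Lambda+4+n^{1/4})\le n$ dimensions.

**Proportional slates compute.** A block is *clean* for a slate if none of its cell simulations is selected and its selected states have pairwise disjoint footprints.

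**Lemma 3.** *Let $R$ be $\sigma$-proportional for $Z(\mathbf x)$.*

*(a) Fewer than $8(f+1)$ blocks are not clean.*

*(b) In a clean block, $R$ selects exactly one state of each gate. The state selected at each input gate $g$ is legal for $x^g$, and the other selected states are those obtained by running the network on these inputs.*

The hubs enforce part (a), since a slate that wastes coverage leaves a group entitled to another hub. The decreasing reward levels $\rho_g$ enforce part (b), one depth at a time.

## 5 A Router That Matches the Lower Bound

Write $\Delta_{ij}=\angle(z_i,z_j)$. Given a radius $\tau$, a set $R$ and an index $j\notin R$, define the *margin*
$$M(\tau,R,j)=\max_{S,T}\ \min\Bigl(\{\tau-\Delta_{ij}:i\in S\}\cup\{\Delta_{ir}-\tau:i\in S,\ r\in R\setminus T\}\Bigr).$$
The maximum ranges over $S\subseteq[n]$ and $T\subseteq R$ with $|S|\ge(|T|+1)n/k$. The pair $([n],\emptyset)$ is always allowed. A large margin means that $j$ witnesses a clear violation of proportionality at radius $\tau$.

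> **Smoothed Greedy Routing**
>
> **Input:** angles $\Delta$, slate size $k$, slack $\sigma>0$.
>
> **Output:** a random slate $R$.
>
> 1. **Initialize.** Set $R=\emptyset$, $\zeta=\sigma/3$ and $p=\lceil2\log n\rceil+1$.
> 2. **Test candidates.** For $\tau=\zeta,2\zeta,\dots,(\lceil\pi/\zeta\rceil+1)\zeta$, consider each $j\notin R$ in index order. Let $u$ be $M(\tau,R,j)/\zeta$ truncated to $[0,1]$. Add $j$ to $R$ with probability $\sin^2(\pi u^p/2)$.
> 3. **Complete the slate.** Add the smallest unused indices until $|R|=k$.

This procedure defines a distribution over slates for each profile. Our router draws from it by correlated sampling.

**Theorem 3 (Robust Exact Commutation).** *For all $n\ge2$, $k\le n$, $d$ and $\sigma>0$, there is a $\sigma$-proportional router $F$ such that, for all profiles $Z,Z'$,*
$$\Pr[F(Z)\ne F(Z')]\le170\,\frac{\sqrt k\log n}{\sigma}\operatorname{dist}(Z,Z').$$

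**Corollary 1 (Optimal Commutation Rate).** *Let $k,n,d,\sigma$ satisfy the conditions of Theorem 2 for a sufficiently large absolute constant $C$. For every $\eta>0$,*
$$\inf_F\ \sup_{\operatorname{dist}(Z,Z')\le\eta}\mathbb E[\operatorname{gap}(Z,Z')]=\Theta\left(\min\left\{1,\frac{\eta\sqrt k\log n}{\sigma}\right\}\right),$$
*where $F$ ranges over $\sigma$-proportional routers. The same holds for the other two measures in (1).*

## 6 Discussion

Representation and agreement tolerate very different amounts of error. Prediction error $\eta$ costs an additive $4\eta$ in representation, whatever the slate size. In the range of Theorem 2, keeping even a small constant fraction of the slate unchanged requires slack of order $\eta\sqrt k\log n$. A larger slack of the same order keeps the entire slate unchanged with probability 99%.

**Limitations.** Theorem 2 is a worst-case statement with large constants, high dimension and small slack. It does not predict behavior on any particular dataset, and both of its slates remain approximately representative. It concerns one rule applied to two profiles, as in the experiments of Kraiczy et al. A procedure given both profiles could force agreement by ignoring one of them. The router of Theorem 3 enumerates slates, so it establishes tightness rather than a practical method.

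**Future work.** Can the optimal rate be attained in polynomial time? What is the rate in fixed dimension? For constant $\sigma$, can the expected fraction of changed seats be much smaller than the probability that some seat changes?

## A Additional Material on Sections 3–5

We use three published results.

**Parallel repetition** (Rao, 2011; in this form, Dinur and Steurer, 2014, Corollary 1.2). In a *projection game*, each pair of questions and each answer of Bob leave at most one winning answer for Alice. If such a game has value at most $1-\epsilon$, its $t$-fold parallel repetition has value at most $(1-\epsilon^2/16)^t$.

**Encoding circuits** (Spielman, 1996; Hoover et al., 1984). There is an absolute constant $A$ such that, for every $t\ge2$, some network has $t$ inputs, $N\le At$ gates, degrees at most $A$, depths at most $A\log t$, and the following property. Distinct Boolean inputs give different values at no fewer than $N/A$ gates. Here Spielman supplies asymptotically good codes with encoders of bounded fan-in, linear size and logarithmic depth. Hoover et al. bound the fan-out while keeping the size linear and the depth logarithmic.

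**Correlated sampling** (Kleinberg and Tardos, 2002; Holenstein, 2007). On a finite set, one random seed can generate a sample $X_P$ from every distribution $P$ so that $\Pr[X_P\ne X_Q]\le2\,\mathrm{TV}(P,Q)$ for all $P,Q$. Here $\mathrm{TV}$ is total variation distance.

### A.1 Proof Omitted from Section 3

**Proof of Theorem 1.** Take the response space to be the unit sphere, so that every embedding below is realizable. Let $h=\pi/m$. Set $\xi=\min\{\alpha,\beta\}$ in (a) and $\xi=\eta$ in (b). In both cases $\xi\le h$.

Take three mutually orthogonal great circles in $\mathbb R^6$. On each, mark *sites* at the angles $2ih$, $i\in\mathbb Z_m$. Put a *cluster* of $3m$ simulations midway between each two consecutive sites. For the site $2ih$, put one further simulation, its *marker*, at $2ih-\xi$. These $n$ positions are the preferences in (a) and the predictions in (b).

Call a simulation *near* a site if their angle is less than $2h+\xi$. Each simulation is near at most two sites, both on its own circle:

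- A cluster is at angle $h$ from two sites, and at least $3h\ge2h+\xi$ from the others on its circle.
- A marker is at angles $\xi$ and $2h-\xi$ from two sites, and at least $\min\{2h+\xi,4h-\xi\}=2h+\xi$ from the others on its circle.
- Different circles are at angle $\pi/2\ge3h$.

Fix a slate. Since $k<3(m+1)/2$, some circle contains at most $(m-1)/2$ selected simulations. Hence some site $z$ has no selected simulation near it. Its marker $j$ and its two adjacent clusters are unselected. Let $S$ be the union of these clusters, so that $|S|=6m=n/k$. Let the response of $j$ be $z$, a displacement of $\xi$.

For (a), move each selected response by $\alpha$ directly away from $z$, stopping if it reaches the antipode. All remaining responses equal their preferences. Since $2h+\xi+\alpha\le\pi$, every selected response is at angle at least $2h+\xi+\alpha$ from $z$. Members of $S$ are at angle $\beta=h$ from $z$. They are therefore at angle at least $\beta+\xi+\alpha$ from every selected response.

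For (b), move each selected response by $\eta$ away from $z$ in the same way. For members of $S$, move the response by $\eta$ toward $z$ and put the preference a further $\alpha$ toward $z$. All unspecified responses equal their predictions, and all unspecified preferences equal their responses. The preferences of $S$ are at angle $h-\eta-\alpha=\beta$ from $z$. They are therefore at angle at least $2h+2\eta-\beta=\beta+2\alpha+4\eta$ from every selected response.

In both cases, $S$ and $j$ witness the violation with $\ell=1$. ∎

### A.2 Proofs Omitted from Section 4

**Proof of Lemma 1.** First let $H=1$. Draw a uniformly random chain $G_0\subset\dots\subset G_J=\Sigma$ with $|G_j|=64^j$. Given the chain, draw sets $X_j$ and $X'_j$ for $0\le j<J$, all independently. Each is uniform among the sets of size $8\cdot64^j$ between $G_j$ and $G_{j+1}$. Put $X_{-1}=\emptyset$ and $X_J=X'_J=\Sigma$, and define
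$$x_a=\frac{\min\{j:a\in X_j\}}J,\qquad x'_a=\frac{\min\{j:a\in X'_j\}}J.$$
Both vectors vanish on $G_0$. Since $X_j\subseteq X'_{j+1}$ and $X'_j\subseteq X_{j+1}$, we have $\|x-x'\|_\infty\le1/J$.

Condition on $x$, and suppose that Alice's answer $a$ is legal. Then $a\in X_j\setminus X_{j-1}$ for some $j<J$. Given $x$, the set $G_j$ is uniform among the sets of its size between $X_{j-1}$ and $X_j$. It therefore contains $a$ with probability
$$\frac{|G_j|-|X_{j-1}|}{|X_j|-|X_{j-1}|}\le\frac18.$$
Given also the chain, if $a\notin G_j$, then $a\in X'_j$ with probability $7/63=1/9$. Thus the event that Alice gives a legal answer $a$ with $x'_a\le x_a$ has probability less than $1/4$. By symmetry, so does the event that Bob gives a legal answer $a'$ with $x_{a'}\le x'_{a'}$. A win implies one of these two events, so this game has value at most $1/2$.

For general odd $H$, draw $(x,x')$ as above and put $x^{(i)}=x+(i/H)(x'-x)$ for $0\le i\le H$. These are questions, since they vanish on $G_0$. Choose $i\in[H]$ uniformly. Of $x^{(i-1)}$ and $x^{(i)}$, send the one with even index to Alice and the other to Bob.

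Fix deterministic strategies. If they win for all $H$ choices of $i$, then Alice's answer to $x^{(0)}$ equals Bob's answer to $x^{(H)}$ and is legal for both. This has probability at most $1/2$ over $(x,x')$. The new game therefore has value at most $1-1/(2H)$. It is a projection game, so parallel repetition gives the claim. ∎

**Proof of Lemma 2.** We use the distance amplification of Alon et al. (1992). It suffices to treat Boolean inputs, since distinct assignments of symbols differ in some coordinate. Take an encoding circuit with $t=\lfloor\varepsilon K/(4A)\rfloor$ inputs and $N$ gates, so that $t\le N\le\varepsilon K/4$. Identify its gates with $\mathbb Z_N$.

Let $\pi_1,\dots,\pi_r$ be independent uniform permutations of $\mathbb Z_N$, where $r=\lceil4A/\varepsilon\rceil$. For fixed sets with $|X|\ge N/A$ and $|Y|\ge\varepsilon N/2$, the probability that every $\pi_i(X)$ misses $Y$ is at most $(1-\varepsilon/2)^{rN/A}\le e^{-2N}$. There are at most $4^N<e^{2N}$ pairs $(X,Y)$. We can therefore fix permutations such that
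$$\Bigl|\bigcup_i\pi_i(X)\Bigr|\ge(1-\varepsilon/2)N\qquad\text{whenever }|X|\ge N/A.$$

Add $K-N$ new gates, computing arbitrary functions. New gate number $j$ reads the old gates $\pi_i^{-1}(j\bmod N)$ for $i\in[r]$. Degrees are at most $A+rK/t$, which is bounded in terms of $\varepsilon$. The depth grows by at most one.

For two distinct inputs, let $X$ be the set of old gates whose values differ. In each complete run of $N$ consecutive new gates, at least $(1-\varepsilon/2)N$ read a gate of $X$ and so have different states. Complete runs contain at least $K-2N\ge(1-\varepsilon/2)K$ gates. Hence at least $(1-\varepsilon)K$ states differ. ∎

**Proof of Lemma 3.** Cosine is decreasing and $1$-Lipschitz on $[0,\pi]$. So $\sigma$-proportionality has the following consequence.

**(∗)** If an unselected simulation gives reward at least $\rho$ to every member of an $\ell$-large group, then at least $\ell$ selected simulations each give reward at least $\rho-\sigma$ to some member.

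Define the footprint of a cell simulation to be its bundle. A simulation in cell $q$ receives the following rewards.

| Source | Reward |
|---|---|
| A hub | $2\sigma$ |
| A state $(g,s)$ with $q\in P(g,s)$ | $\rho_g-2\sigma x^g_s$ |
| A non-hub whose footprint omits $q$ | at most $4\sigma^2<\sigma$ |

The second row uses the fact that an input gate owns every cell of its footprints. Note also that the simulations in any $\ell\Lambda$ cells form an $\ell$-large group.

*(a)* Suppose that $R$ contains $h$ hubs. Let $U$ be the set of cells outside the footprints of all selected non-hubs. If $|U|\ge(h+1)\Lambda$, the simulations in $U$ form an $(h+1)$-large group. They receive $2\sigma$ from an unselected hub, and only the $h$ selected hubs give any of them at least $\sigma$. This contradicts (∗). Hence the $k-h$ selected non-hubs cover more than $(k-h-2)\Lambda$ cells.

Define the *waste* of a block as $\Lambda$ times its number of selected simulations, minus the number of cells that their footprints cover. Every block has nonnegative waste, and the total is less than $2\Lambda$. A selected cell simulation causes waste at least $\Lambda/2$. Two intersecting state footprints cause waste at least $L/4$, by (F1) and (F2). So fewer than $2\Lambda/(L/4)=8(f+1)$ blocks are not clean.

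*(b)* In a clean block, each gate has at most one selected state by (F1), and selected states agree on common wires by (F2). It remains to show that each gate $g$ has a selected state, and that it is legal if $g$ is an input. We use induction on depth.

If $g$ is an input, choose $s^*$ with $x^g_{s^*}=0$. Otherwise let $s^*$ be the tuple of symbols sent by the selected states of the predecessors of $g$. If $(g,s^*)$ is selected, we are done.

If not, apply (∗) to the $1$-large group of simulations in $P(g,s^*)$. Some selected simulation gives reward at least $\rho_g-\sigma\ge3\sigma$ to a cell $q\in P(g,s^*)$. By the table, it is not a hub and its footprint contains $q$. Since the block is clean, it is a state $(g',s')$ of this block, and
$$\rho_{g'}-2\sigma x^{g'}_{s'}\ge\rho_g-\sigma.\tag{3}$$
Reward levels are $2\sigma$ apart, so $\operatorname{depth}(g')\le\operatorname{depth}(g)$.

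Suppose that $g'\ne g$. The common cell $q$ then lies on a wire joining the two gates, so $g'$ is a predecessor of $g$. But $s^*$ agrees with $s'$ on all wires joining them, so their footprints are disjoint by (F2). This is a contradiction. Thus $g'=g$, and (3) gives $x^g_{s'}\le1/2$. ∎

**Proof of Theorem 2.** All implicit constants in this proof depend only on $\delta$. Every block has at least $t=\Omega(k)$ inputs. Let $H$ be the largest odd integer with $\exp(-t/(64H^2))\le\delta/B$. For large $C$, we have $H=\Omega(\sqrt k)$ and $J=\Omega(\log n)$.

Independently for each input gate, draw a question pair from Lemma 1. Let $\mathbf x$ and $\mathbf x'$ collect Alice's and Bob's questions, and put $Z=Z(\mathbf x)$ and $Z'=Z(\mathbf x')$. Only finitely many profiles can occur, so for almost every seed $F$ is $\sigma$-proportional on all of them.

*The profiles are close.* Only the state simulations of input gates move. Since $\|\bar w_g\|=2$ and $\kappa\ge2/3$, each $y_{g,s}$ moves by at most $6\sigma/(JH)$. On the ball $\|y\|^2\le1/2$, the map $y\mapsto(y,\sqrt{1-\|y\|^2})$ stretches path lengths by at most $\sqrt2$. By (2),
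$$\operatorname{dist}(Z,Z')\le\frac{9\sigma}{JH}=O\left(\frac{\sigma}{\sqrt k\log n}\right).$$

*Clean blocks receive different inputs.* Fix a block, and condition on the seed and on the question pairs in all other blocks. Then $F(Z)$ depends only on Alice's questions in this block, and $F(Z')$ only on Bob's. Let each player answer at each input gate with the first state of that gate in their slate, or arbitrarily if there is none.

Suppose that the block is clean for both slates and that both select the same input states. By Lemma 3(b), the players then win every game in the block. By Lemma 1, this has probability at most $\delta/B$. Hence, with probability at least $1-\delta$, the two input assignments differ in every block that is clean for both slates.

*The slates are far apart.* Assume this event. By Lemma 3(a), at least $B-16(f+1)\ge(1-\varepsilon)B$ blocks are clean for both slates. By Lemmas 2 and 3(b), the number of state simulations in $F(Z)\setminus F(Z')$ is at least
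$$(1-\varepsilon)^2B\left\lfloor\frac{k-1}B\right\rfloor\ge(1-\varepsilon)^2(k-B)\ge(1-\varepsilon)^3k\ge(1-\delta)k.$$
Let $r=(g,s)$ be one of them. No other simulation has a component along $e_{g,s}$. So (2) gives $|\langle z'_r,z'_{r'}\rangle|\le\delta$ for every $r'\ne r$, and in particular for every $r'\in F(Z')$.

The conclusion thus holds with probability at least $1-\delta$ over the questions and the seed. By averaging, some fixed choice of questions achieves this probability over the seed alone. ∎

### A.3 Proofs Omitted from Section 5

**Proof of Theorem 3.** We analyze Smoothed Greedy Routing on an arbitrary matrix $\Delta\in[0,\pi]^{n\times n}$.

*At most $k$ tests accept.* For the analysis, give each voter a budget of $1$. We show that each index accepted at radius $\tau$ can be paid $n/k$ by voters within $\tau$ of it.

If $j$ is accepted, its margin is positive. Let $(S,T)$ attain the margin. Every member of $S$ is farther than $\tau$ from each index in $R\setminus T$. Radii never decrease, so members of $S$ have paid only for indices in $T$. They retain at least $|S|-|T|n/k\ge n/k$, and all of them are within $\tau$ of $j$, so they can pay for $j$. The total budget is $n$, so there are at most $k$ acceptances.

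*The slate is $\sigma$-proportional.* Suppose that $(j,S,\ell,\beta)$ witnesses a violation for the final slate. Choose a tested radius $\tau\in[\beta+\zeta,\beta+2\zeta)$, and consider the test of $j$ at that radius. Let $T$ consist of the currently selected indices within $\beta+\sigma$ of some member of $S$. Then $|T|\le\ell-1$, and the pair $(S,T)$ shows that the margin is at least $\zeta$. So $j$ is accepted with probability one, a contradiction.

*The distribution changes slowly.* Let $\eta=\operatorname{dist}(Z,Z')$. The two angle matrices differ by at most $2\eta$ in each entry. Interpolate linearly between them with a parameter $\lambda\in[0,1]$, and write a dot for the derivative in $\lambda$.

The possible sequences of test outcomes form a finite binary tree that does not depend on $\lambda$. At a node $\nu$, let $u_\nu$ be the value of $u$, let $\varphi_\nu=\pi u_\nu^p/2$, and let $P_\nu$ be the probability of reaching $\nu$. Each $u_\nu$ is continuous and piecewise linear, with $|\dot u_\nu|\le2\eta/\zeta=6\eta/\sigma$. Outside a finite set of values of $\lambda$,
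$$|\dot\varphi_\nu|\le\frac{3\pi p\eta}{\sigma}\,u_\nu^{p-1}\,\mathbf 1[0<u_\nu<1].\tag{4}$$

Let $\mathbf a$ be the unit vector of square roots of the leaf probabilities. At the root, $\mathbf a=(\cos\varphi\cdot\mathbf a_0,\ \sin\varphi\cdot\mathbf a_1)$, where $\mathbf a_0$ and $\mathbf a_1$ are the corresponding unit vectors of the two subtrees. Since $\langle\mathbf a_i,\dot{\mathbf a}_i\rangle=0$,
$$\|\dot{\mathbf a}\|^2=\dot\varphi^2+\cos^2\!\varphi\,\|\dot{\mathbf a}_0\|^2+\sin^2\!\varphi\,\|\dot{\mathbf a}_1\|^2.$$
Induction gives $\|\dot{\mathbf a}\|^2=\sum_\nu P_\nu\dot\varphi_\nu^2$.

If $u_\nu\ge1/2$, then $u_\nu^{2p-2}\le4u_\nu^{2p}\le4\sin^2\varphi_\nu$. Moreover, $\sum_\nu P_\nu\sin^2\varphi_\nu$ is the expected number of acceptances, which is at most $k$.

If $0<u_\nu<1/2$, then $u_\nu^{2p-2}\le4^{1-p}\le n^{-4}$. At such a node the margin lies in $(0,\zeta)$, so some matrix entry differs from $\tau$ by less than $\zeta$. Each entry does so for at most two tested radii. Every root-to-leaf path therefore contains at most $2n^3$ such nodes.

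Combining the two cases with (4),
$$\|\dot{\mathbf a}\|^2\le\left(\frac{3\pi p\eta}\sigma\right)^2\left(4k+\frac2n\right)\le5k\left(\frac{3\pi p\eta}\sigma\right)^2.$$
The slate is a function of the leaf. By Cauchy–Schwarz and $p\le4\log n$, the two slate distributions have total variation distance at most
$$\int_0^1\sum_{\text{leaves }w}|a_w\dot a_w|\,d\lambda\le\int_0^1\|\dot{\mathbf a}\|\,d\lambda\le\frac{12\sqrt5\,\pi\,\eta\sqrt k\log n}{\sigma}\le\frac{85\,\eta\sqrt k\log n}\sigma.$$
Correlated sampling over the set of all slates gives the required router. ∎

**Proof of Corollary 1.** The upper bounds follow from Theorem 3 and (1). By (1), it suffices to prove the lower bound for the commutation gap.

Fix $F$ and apply Theorem 2 with $\delta=1/10$. Write $\eta_0=C\sigma/(\sqrt k\log n)$. Taking $C\ge100$, we have $\eta_0\le1/\sqrt k\le1/10$. We obtain profiles $Z,Z'$ at distance at most $\eta_0$ with
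$$\mathbb E[\operatorname{gap}(Z,Z')]\ge0.81\arccos(0.1)>1.1.$$

For profiles $Y$ and $Y'$, let $W(Y,Y')$ be the least average angle of a perfect matching between $(y_r)_{r\in F(Y)}$ and $(y'_r)_{r\in F(Y')}$. For each seed, $W$ satisfies the triangle inequality, and
$$|W(Y,Y')-\operatorname{gap}(Y,Y')|\le\operatorname{dist}(Y,Y').$$
Thus $\mathbb E[W(Z,Z')]\ge1$.

Move from $Z$ to $Z'$ along geodesics in $N=\lceil\eta_0/\eta\rceil$ equal steps. Each step has length at most $\eta_0/N\le\eta$, and some step $(Y,Y')$ has $\mathbb E[W(Y,Y')]\ge1/N$. For that step,
$$\mathbb E[\operatorname{gap}(Y,Y')]\ge\frac{1-\eta_0}N\ge0.45\min\{1,\eta/\eta_0\}.\qquad∎$$
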